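# WORST-CASE CONVERGENCE RATES OF MULTIPLICATIVE SCHWARZ METHODS FOR HERMITIAN SEMIDEFINITE SYSTEMS WITH A BOUNDED NUMBER OF NEIGHBORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frommer, Nabben, and Szyld proved that multiplicative Schwarz methods contract in the energy seminorm for a large class of local solvers. We determine, up to absolute constants, the best rate that can be guaranteed for this class from three kinds of data: the number $p$ of local solvers, a bound $q-1$ on the number of neighbors of each, and bounds $\lambda,\Lambda$ for the Hermitian part of the additive operator. Let $2\le\Lambda\le q\le p$, $q\ge3$, and $0<\lambda\le1/2$. Without relaxation, the worst-case relative decrease of the energy in one sweep is of order $\lambda/\min\{q\Lambda,\Lambda^2\log^2(2p/\Lambda)\}$ for Hermitian local solvers, and of order $\lambda/(q\Lambda)$ for general ones. The dependence on the relaxation parameter is also determined. In particular, $q$ cannot replace $p$ in the logarithmic estimate of Griebel and Oswald. For every $d\ge64$ we give an explicit real symmetric positive definite matrix, with condition number 3 and $d+1$ nonzeros per row, on which Gauss-Seidel has spectral radius $1/4$ in one ordering and at least $(1-32/d)^{1/2}$ in another.

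**Key words.** Hermitian semidefinite systems, multiplicative Schwarz methods, Gauss-Seidel, sparse matrices, triangular truncation, lower bounds

**AMS subject classifications.** 65F10, 65N55, 15A60.

## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$ be nonzero, Hermitian, and positive semidefinite, and let $b\in\mathrm{Range}(A)$. A multiplicative Schwarz method for

$$Ax=b \tag{1.1}$$

applies local solvers $\widetilde M_1,\dots,\widetilde M_p\in\mathbb C^{n\times n}$ one after another. With a relaxation parameter $0<\omega<2$, its iteration matrix is

$$H=(I-\omega\widetilde M_pA)\cdots(I-\omega\widetilde M_1A). \tag{1.2}$$

We write $\langle x,y\rangle_A=\langle Ax,y\rangle$. The symbol $\|\cdot\|_A$ stands for the associated seminorm and for the induced operator norm on $\mathbb C^n/\mathrm{Null}(A)$.

Frommer, Nabben, and Szyld [4, Theorem 2.2] showed that $\|H\|_A<1$ implies convergence to a solution of (1.1). Under two conditions on nullspaces, they established this inequality [4, Theorem 3.15] for all local solvers, Hermitian or not, which satisfy

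$$\Re\langle x,\widetilde M_jAx\rangle_A\ge\|\widetilde M_jAx\|_A^2\quad\text{for all }x\in\mathbb C^n,\ j=1,\dots,p. \tag{1.3}$$

Their version of (1.3) contains a constant $\gamma>1/2$, which we have moved into $\omega=1/\gamma$. Exact local solvers satisfy (1.3) with equality.

For additive methods they proved more. The admissible damping is governed by a local quantity $q$, however large $p$ is [4, Theorem 3.6]. The hypothesis, with orthogonality taken in $\langle\cdot,\cdot\rangle_A$, reads

$$\text{each }\mathrm{Range}(\widetilde M_jA)\text{ is orthogonal to all but at most }q-1\text{ of the others.} \tag{1.4}$$

We call two distinct indices *neighbors* if their ranges are not orthogonal.

We ask how far the multiplicative result can be strengthened under (1.3) and (1.4). Any rate must also depend on the quality of the decomposition. As usual, we measure it by constants $0<\lambda\le\Lambda$ with

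$$\lambda\|x\|_A^2\le\sum_{j=1}^p\Re\langle x,\widetilde M_jAx\rangle_A\le\Lambda\|x\|_A^2\quad\text{for all }x\in\mathbb C^n. \tag{1.5}$$

If $\sum_j\widetilde M_j$ is Hermitian, the additive method with damping $1/\Lambda$ contracts by the factor $1-\lambda/\Lambda$.

For Hermitian local solvers, the standard estimates have the form

$$1-\|H\|_A^2\ge\Phi(t),\qquad\text{where}\quad \Phi(t)=\frac{\omega(2-\omega)\lambda}{(1+\omega t)^2}. \tag{1.6}$$

Strengthened Cauchy-Schwarz inequalities give $t=O(q)$ [3], [14]. Griebel and Oswald [5] obtained $t=O(\Lambda\log 2p)$, and Oswald [9] showed with Toeplitz matrices that the logarithm is needed. Sun and Ye [11] gave a lower bound in the regime where $\Lambda$, $q$, and $p$ are comparable.

For multicolor orderings, $p$ can be replaced by $q$ inside the logarithm, and one might expect the same for every ordering. We show that this is false. The correct quantity for Hermitian local solvers is

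$$\tau=\min\Big\{\sqrt{q\Lambda},\ \Lambda\log_2\frac{2p}{\Lambda}\Big\}. \tag{1.7}$$

More precisely, let $2\le\Lambda\le q\le p$, $q\ge3$, and $\lambda\le1/2$. Then (1.6) holds with $t=\tau$, and pointwise relaxed Gauss-Seidel attains it up to an absolute factor, on one matrix for all $\omega$. If $\lambda$ is below an absolute constant, the same is true of the spectral radius. For the non-Hermitian solvers allowed by (1.3), the correct quantity is $\sqrt{q\Lambda}$. The convergence estimates adapt known arguments. Our contribution is the construction of the matching examples.

Section 2 contains the convergence estimate. In Section 3 we prove its sharpness, first by an explicit example and then throughout the parameter range above. Section 4 gives our conclusions.

## 2. A fundamental estimate.

In this section we work on the quotient $\mathbb C^n/\mathrm{Null}(A)$, where $\langle\cdot,\cdot\rangle_A$ is an inner product, and we omit the subscript $A$. Let $T_j$ be the operator induced by $\widetilde M_jA$, and put $S_j=(T_j+T_j^*)/2$. By (1.3) and (1.5),

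$$0\le S_j\le I,\qquad\|T_jx\|\le\|S_j^{1/2}x\|,\qquad\lambda I\le\sum_jS_j\le\Lambda I. \tag{2.1}$$

The operator $S_j$ vanishes on $\mathrm{Range}(T_j)^\perp$, because its quadratic form does. Hence $S_j$ is bounded by the orthogonal projection onto $\mathrm{Range}(T_j)$. By (1.4), the sum of these projections has norm at most $q$. Nothing is therefore lost by assuming $\Lambda\le q$.

**THEOREM 2.1.** *Assume (1.3)–(1.5) with $1\le\Lambda\le q\le p$, and let $0<\omega<2$. Then:*

*(i) $1-\|H\|_A^2\ge\Phi(\sqrt{q\Lambda})$.*

*(ii) If all $\widetilde M_j$ are Hermitian, then $1-\|H\|_A^2\ge\Phi(\tau)$.*

*Proof.* Given $x=x_0$, define

$$u_j=T_jx_{j-1},\qquad y_j=S_j^{1/2}x_{j-1},\qquad x_j=x_{j-1}-\omega u_j .$$

Then $x_p=Hx$ and $\|u_j\|\le\|y_j\|$, so that

$$\|x\|^2-\|Hx\|^2=\sum_j\big(2\omega\|y_j\|^2-\omega^2\|u_j\|^2\big)\ge\omega(2-\omega)\sum_j\|y_j\|^2. \tag{2.2}$$

We also have $S_j^{1/2}x=y_j+\omega\sum_{k<j}S_j^{1/2}u_k$. Suppose that

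$$\sum_j\Big\|\sum_{k<j}S_j^{1/2}u_k\Big\|^2\le t^2\sum_j\|y_j\|^2. \tag{2.3}$$

The triangle inequality and (2.1) then give $\lambda\|x\|^2\le(1+\omega t)^2\sum_j\|y_j\|^2$. Together with (2.2), this is (1.6).

Only neighbors of $j$ contribute to the inner sum in (2.3). By the Cauchy-Schwarz inequality, the left-hand side is at most

$$q\sum_k\sum_j\|S_j^{1/2}u_k\|^2\le q\Lambda\sum_k\|y_k\|^2 .$$

This proves (i).

In the Hermitian case $T_k=S_k$, so $u_k=S_k^{1/2}y_k$. Thus (2.3) holds with $t$ equal to the norm of the strictly block lower triangular part of $G=(S_j^{1/2}S_k^{1/2})_{j,k}$. Every block of $G$ has norm at most 1, and $0\le G\le\Lambda I$. A block submatrix with disjoint row and column index sets is also a submatrix of $G-\frac\Lambda2I$, and so has norm at most $\Lambda/2$.

Write $p/\Lambda=2^\ell y$ with an integer $\ell\ge0$ and $1\le y<2$. Bisect the index set recursively $\ell$ times. The rectangles split off from the triangular part at one level occupy disjoint rows and columns, so together they have norm at most $\Lambda/2$. The remaining strictly triangular pieces have at most $\lceil\Lambda y\rceil$ block rows, and hence norm at most $\Lambda y$. Since $y\le1+\log_2y$, the total is at most

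$$\Lambda(y+\ell/2)\le\Lambda\log_2(2p/\Lambda).$$

Together with (i), this proves (ii). ∎

The bisection argument is that of [5], stopped early. For Gauss-Seidel with $q=p$, an estimate of the order of (i) appears in [11]. For an individual problem, $\|H\|_A$ is given by the identity of Xu and Zikatanov [15] and its semidefinite version [8]. Our concern is the worst case over all problems with given data.

**REMARK 2.2.** Let the solvers be Hermitian. Define the level of $j$ as the length of the longest chain $j_1<\dots<j_k=j$ of successive neighbors. If two distinct indices are not neighbors, the product of their operators is zero. Sorting the factors of (1.2) by level therefore does not change $H$ on the quotient, and each level acts as one solver satisfying (1.3).

The neighbor graph can be colored with $q$ colors, and ordering by color produces at most $q$ levels. For such orderings, (1.6) holds with $t=\Lambda\log_2(2q/\Lambda)$. See [10] for further benefits of reordering.

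## 3. Sharpness of the fundamental estimate.

All our examples are positive definite. Bordering $A$ and the $\widetilde M_j$ with zeros gives singular examples with the same iteration on the quotient space. From now on, $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho$ is the spectral radius.

Let $A=I+L+L^H$ with $L$ strictly lower triangular, and take $\widetilde M_j=e_je_j^T$, where $e_j$ is the $j$th coordinate vector. Then (1.3) holds. Condition (1.4) says that $A$ has at most $q$ nonzeros per row, and (1.5) says that its spectrum lies in $[\lambda,\Lambda]$. The iteration (1.2) is relaxed Gauss-Seidel:

$$H=I-M^{-1}A,\qquad M=\frac1\omega I+L,\qquad M+M^H-A=cI,\qquad c=\frac{2-\omega}{\omega}. \tag{3.1}$$

**LEMMA 3.1.** *In (3.1), let $\lambda>0$ be the smallest eigenvalue of $A$, and let $v$ be a corresponding unit eigenvector.*

*(i) We have $1-\|H\|_A^2\le c\lambda/|v^HMv|^2$.*

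*(ii) If $\nu$ is an eigenvalue of $A^{-1}M$, then $\Re\nu>1/2$ and $1-\rho(H)^2\le c/(\lambda|\nu|^2)$.*

*Proof.* We use the identity $\|x\|_A^2-\|Hx\|_A^2=c\|M^{-1}Ax\|^2$; see [4, (3.1)]. For $x=A^{-1}Mv$ its right-hand side is $c$, while

$$\|x\|_A^2=(Mv)^HA^{-1}Mv\ge|v^HMv|^2/\lambda.$$

This gives (i).

If $Mx=\nu Ax$ and $\|x\|=1$, then $2\Re\nu-1=c/(x^HAx)\in(0,c/\lambda]$. The number $z=1-1/\nu$ is an eigenvalue of $H$, and $1-|z|^2=(2\Re\nu-1)/|\nu|^2$. This gives (ii). ∎

### 3.1. Gauss-Seidel on the hypercube.

The matrices

$$X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Y=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}$$

anticommute pairwise. Starting from $B_0=K_0=0$ and $\Pi_0=1$, put

$$B_d=B_{d-1}\otimes I+\Pi_{d-1}\otimes X,\qquad K_d=K_{d-1}\otimes I+I\otimes Y,\qquad\Pi_d=\Pi_{d-1}\otimes Z .$$

Rows and columns are indexed by strings $a\in\{0,1\}^d$. In the *Gray code ordering*, the position of $a$ is the integer whose $j$th most significant binary digit is $a_1+\dots+a_j\bmod2$.

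The matrix $B_d$ is the signed adjacency matrix used by Huang [6]. Orientations of the cube with the corresponding skew spectra were studied by Tian [12], and the orientation induced by the Gray code is that of the Klee-Minty cube [7]. We use two facts about these objects: triangular truncation links $B_d$ to $K_d$, and eigenvalues of their pencil can be computed recursively.

**LEMMA 3.2.** *Let $d\ge1$.*

*(i) The matrix $B_d$ is real symmetric with zero diagonal and $d$ nonzeros per row. If $L_d$ is its strictly lower triangular part in the Gray code ordering, then $K_d=L_d-L_d^T$.*

*(ii) Let $s\in\mathbb C$, and let $f_0=0,f_1,\dots,f_d$ satisfy*

$$f_j^2=(f_{j-1}+s)^2+1,\qquad j=1,\dots,d. \tag{3.2}$$

*Then $f_d$ and $-f_d$ are eigenvalues of $B_d+isK_d$.*

*(iii) We have $B_d^2=dI$ and $\|K_d\|=d$.*

*Proof.* The $(a,a')$ entries of $B_d$ and $K_d$ vanish unless $a$ and $a'$ differ in exactly one position $j$. In that case they equal $(-1)^{a_1+\dots+a_{j-1}}$ and $(-1)^{a_j+1}$, respectively. They agree exactly when $a_1+\dots+a_j$ is odd. The Gray code positions of $a$ and $a'$ first differ in digit $j$, so this happens exactly when $a$ comes after $a'$. This proves (i).

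Put $W_j=B_j+isK_j$. By induction, $\Pi_j$ anticommutes with $W_j$. The spectrum of $W_j$ is therefore symmetric about zero. Write

$$W_j=V+\Pi_{j-1}\otimes X,\qquad V=W_{j-1}\otimes I+is\,I\otimes Y .$$

The matrix $\Pi_{j-1}\otimes X$ has square $I$ and anticommutes with $V$. Hence $W_j^2=V^2+I$. If $f_{j-1}$ is an eigenvalue of $W_{j-1}$, then $f_{j-1}+s$ is an eigenvalue of $V$, because $Y$ has the eigenvalue $-i$. Thus $f_j^2$ is an eigenvalue of $W_j^2$, and (ii) follows by induction.

For $s=0$ the same identity gives $B_d^2=dI$. Finally, $K_d$ is skew-symmetric, and its eigenvalues are the sums of $d$ numbers $\pm i$. ∎

**THEOREM 3.3.** *Let $d\ge1$, $0<\sigma\le1/2$, and $A=I+\sigma B_d/\sqrt d$. This matrix has $d+1$ nonzeros per row, and its only eigenvalues are $1\pm\sigma$. In the Gray code ordering, the matrix $H$ from (3.1) satisfies:*

*(i) $\rho(H)^2\ge1-8/(\sigma^2d)$ if $\omega=1$ and $\sigma^2d\ge16$.*

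*(ii) $\rho(H)^2\ge1-16/(\sigma\sqrt d)$ for every $\omega\in(0,2)$.*

*In the red-black ordering with $\omega=1$, we have $\rho(H)=\sigma^2$.*

*Proof.* Let $\Sigma=\{s:|\Im s|\le\Re s\}$. This sector is closed under addition and under inversion of nonzero elements. The product of any two of its elements has nonnegative real part.

For $s\in\Sigma$, define $f_j(s)$ by (3.2) with the principal square root. We claim that $f_j$ is continuous on $\Sigma$, with

$$f_j\in\Sigma,\qquad\Re f_j^2\ge j .$$

Indeed, if this holds for $j-1$, then $\zeta=f_{j-1}+s$ lies in $\Sigma$, and $\Re\zeta^2\ge\Re f_{j-1}^2\ge j-1$. Hence $\Re(\zeta^2+1)\ge j$, which gives the claim for $j$.

In particular, $\Re f_j\ge\sqrt j$ and $\Re\zeta\ge\sqrt{j-1}$. The number $f_j-\zeta=1/(f_j+\zeta)$ therefore lies in $\Sigma$ and has modulus at most $\sqrt j-\sqrt{j-1}$. Summing over $j$ yields

$$f_d(s)=ds+g(s),\qquad g(s)\in\Sigma,\qquad|g(s)|\le\sqrt d. \tag{3.3}$$

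Put $R=\sqrt d/\sigma$, and assume first that $c\le\sigma\sqrt d/4$. Consider the continuous map

$$\Psi(s)=\frac{R-g(s)}{d-icR}.$$

Since $g(s)\in\Sigma$ and $|g(s)|\le R/2$, the numerator has modulus at most $R$ and argument in $[-\pi/6,\pi/6]$. The denominator has modulus at least $d$. Its argument has absolute value at most $\arctan(1/4)<\pi/12$. Thus $\Psi$ maps the compact convex set $\Sigma\cap\{|s|\le R/d\}$ into itself.

By Brouwer's theorem, $\Psi$ has a fixed point $s$ in this set. By (3.3),

$$f_d(s)=R(1+ics),\qquad|s|\le\frac1{\sigma\sqrt d}.$$

Also $s\ne0$, since $f_d(0)=\sqrt d\ne R$.

Lemma 3.2 provides $x\neq0$ with $(B_d+isK_d)x=-R(1+ics)x$. It also gives $2M-A=cI+K_d/R$. Consequently,

$$Ax=x+B_dx/R=-is(2M-A)x .$$

So $\nu=(1+i/s)/2$ is an eigenvalue of $A^{-1}M$. Since $\Re\nu>1/2$, we have $|\nu|\ge1/(2|s|)$. Lemma 3.1(ii) now gives

$$1-\rho(H)^2\le\frac{4c|s|^2}{1-\sigma}\le\frac{8c}{\sigma^2d}.$$

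Taking $c=1$ proves (i). The same inequality proves (ii) for $c\le\sigma\sqrt d/4$.

For larger $c$ we use Kahan's bound $\rho(H)\ge|1-\omega|$, which follows from $\det H=(1-\omega)^{2^d}$; see [13]. It gives

$$1-\rho(H)^2\le\frac{4c}{(1+c)^2}\le\frac4c<\frac{16}{\sigma\sqrt d}.$$

In the red-black ordering, the strings of even weight come first. The lower off-diagonal block of $A$ is then $\sigma Q$, where $Q$ is orthogonal because $B_d^2=dI$. The Gauss-Seidel eigenvalues are therefore $0$ and $\sigma^2$. ∎

The choice $\sigma=1/2$ gives the example in the abstract. It rules out (1.6) with $t=\Lambda\,\varphi(q)$ for every function $\varphi(q)=o(\sqrt q)$.

**REMARK 3.4.** The construction determines an exact constant for triangular truncation. Let $L$ be strictly lower triangular, and let $L+L^H$ have at most $d$ nonzeros per row. Each row of $L+L^H$ has 1-norm at most $\sqrt d\,\|L+L^H\|$. Hence

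$$\|L-L^H\|\le\sqrt d\,\|L+L^H\| .$$

Lemma 3.2 shows that equality is attained for every $d$.

The example also separates two uses of the matrix $C$ of strengthened Cauchy-Schwarz constants in [4, Theorem 3.5]. Here $C=(|a_{jk}|)$, so $\lambda_{\max}(C)=1+\sigma\sqrt d$. For the additive method, the bound $2/\lambda_{\max}(C)$ is far below the true damping threshold $2/(1+\sigma)$. For the multiplicative method with $\omega=1$ and fixed $\sigma$, Theorems 2.1 and 3.3 show that $1-\rho(H)$ is of order $\lambda_{\max}(C)^{-2}$.

### 3.2. Hermitian local solvers.

The hypercube has $p=2^{q-1}$ and $\Lambda<2$. Theorem 2.1 allows the same loss for $p$ near $2^{\sqrt q}$, and it allows larger values of $\Lambda$. To cover these cases we thin out a Toeplitz matrix at random.

The use of Toeplitz matrices with a large triangular part follows Oswald [9]. Sampling with probability proportional to the reciprocal distance goes back to Bourgain's sums of $q$ sines with maximum $O(q^{2/3})$ [2]. Read as a statement on sparse Toeplitz matrices, that result gives a truncation ratio of order $q^{1/3}$. We sample individual entries instead of whole diagonals, and reach $q^{1/2}$.

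We need the following theorem of Bandeira and van Handel [1, Theorem 1.1]. Let $(b_{jk})$ be real symmetric of order $n$, and let $g_{jk}=g_{kj}$, $j\ge k$, be independent standard Gaussian variables. Then, with an absolute constant $C_0$,

$$\mathbb E\|(g_{jk}b_{jk})\|\le C_0\Big(\max_j\Big(\sum_kb_{jk}^2\Big)^{1/2}+\max_{j,k}|b_{jk}|\sqrt{\ln n}\Big).$$

For a matrix $U$ of order $n$ with bounded independent entries, the standard symmetrization inequality gives $\mathbb E\|U-\mathbb EU\|\le\sqrt{2\pi}\,\mathbb E\|(g_{jk}U_{jk})\|$, now with all $g_{jk}$ independent. Condition on $U$ and apply the theorem to the symmetric dilations, of order $2n$, of the real and imaginary parts. This yields

$$\mathbb E\|U-\mathbb EU\|\le C_1\,\mathbb E\Big(\varrho(U)+\max_{j,k}|U_{jk}|\sqrt{\ln 2n}\Big). \tag{3.4}$$

Here $C_1$ is absolute, and $\varrho(U)$ is the largest Euclidean norm of a row or column of $U$.

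**LEMMA 3.5.** *There is an absolute constant $\beta\in(0,1]$ such that for every real $r\ge1$ there is a matrix $A_0=I+L_0+L_0^H$, with $L_0$ strictly lower triangular, which has the following properties.*

*(i) Its order is at most $\max\{3,2^r\}$, and it has at most $\max\{3,r^2\}$ nonzeros per row.*

*(ii) Zero is a simple eigenvalue, and all other eigenvalues lie in $[1/2,2]$.*

*(iii) A unit null vector $v_0$ satisfies $|\Im(v_0^HL_0v_0)|\ge\beta\max\{r,1+\|L_0\|\}$.*

*Proof.* We first treat large $r$. Put $\varepsilon=1/100$, and fix an absolute constant $a\ge1$ with $30C_1/\sqrt a\le\varepsilon$. Assume $r\ge r_0:=1204\sqrt a$. Let $n$ be the largest integer for which $h=\sum_{k=1}^n1/k$ is at most $r/(4\sqrt a)$. Then

$$h\ge300,\qquad h\ge\frac r{8\sqrt a},\qquad16ah^2\le r^2,\qquad n\le \exp(h)\le2^r. \tag{3.5}$$

Define a strictly lower triangular matrix of order $n$ by

$$\widehat L_{jk}=-\frac1n+\frac{i\varepsilon}{j-k},\qquad j>k .$$

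Form $L'$ by treating these entries independently. With probability $\pi_{jk}=\min\{1,ah/(j-k)\}$, keep the entry and divide it by $\pi_{jk}$. Otherwise replace it by zero. Then $\mathbb EL'=\widehat L$.

Let $\Delta_j$ be the number of nonzeros in row $j$ of $L'+L'^H$, and let $\Delta=\max_j\Delta_j$. Each $\Delta_j$ is a sum of independent Bernoulli variables with total mean at most $2ah^2$. Thus $\mathbb E\exp(\Delta_j)\le\exp(4ah^2)$, and Jensen's inequality gives

$$\mathbb E\Delta\le\ln n+4ah^2\le5ah^2 .$$

Let $U$ be the part of $L'$ with $j-k>ah$, so that $L'-\widehat L=U-\mathbb EU$. Since $|\widehat L_{jk}|\le2/(j-k)$, the entries of $U$ have modulus at most $2/(ah)$. Hence $\varrho(U)\le2\sqrt\Delta/(ah)$, and (3.4) gives

$$\mathbb E\|L'-\widehat L\|\le\frac{2C_1}{ah}\big(\sqrt{5a}\,h+\sqrt{\ln2n}\big)\le\frac{10C_1}{\sqrt a}\le\frac\varepsilon3 .$$

By Markov's inequality, some realization satisfies both

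$$\Delta\le15ah^2,\qquad\|L'-\widehat L\|\le\varepsilon. \tag{3.6}$$

We fix such a realization.

Let $e=(1,\dots,1)^T/\sqrt n$. By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(j-k)$ has norm at most $\pi$. Therefore

$$A':=I+L'+L'^H=I-ee^T+E,\qquad\|E\|\le\frac1n+\pi\varepsilon+2\varepsilon\le6\varepsilon .$$

The smallest eigenvalue $\mu$ of $A'$ satisfies $|\mu|\le6\varepsilon$, and all other eigenvalues are within $6\varepsilon$ of 1. Put

$$A_0=\frac{A'-\mu I}{1-\mu},\qquad L_0=\frac{L'}{1-\mu}.$$

Then (ii) holds, and (i) follows from (3.5) and (3.6).

Choose the phase of $v_0$ so that $e^Tv_0\ge0$. From $(I-ee^T)v_0=(\mu I-E)v_0$ we obtain $\|v_0-e\|\le12\sqrt2\,\varepsilon\le18\varepsilon$. Row and column sums give $\|\widehat L\|\le1+\varepsilon h$, and direct summation gives $\Im(e^T\widehat Le)=\varepsilon(h-1)$. It follows that

$$\Im(v_0^HL'v_0)\ge\varepsilon(h-1)-36\varepsilon(1+\varepsilon h)-\varepsilon=\varepsilon(0.64h-38)\ge\frac h{200}.$$

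Consequently,

$$\Im(v_0^HL_0v_0)\ge\frac h{250},\qquad1+\|L_0\|\le1+\frac{1+\varepsilon h+\varepsilon}{1-6\varepsilon}\le\frac h{50}.$$

In view of (3.5), this proves (iii) for $r\ge r_0$ with any $\beta\le1/(2000\sqrt a)$.

For $1\le r<r_0$, take

$$A_0=I+\frac i{\sqrt3}\begin{bmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{bmatrix}.$$

Its eigenvalues are $0,1,2$. A unit null vector is $v_0=(1,\zeta,\zeta^2)^T/\sqrt3$ with $\zeta=\exp(-2\pi i/3)$, and $|\Im(v_0^HL_0v_0)|=1/(6\sqrt3)$. Since $r_0$ is absolute, (iii) holds after decreasing $\beta$. ∎

We can now prove the main result.

**THEOREM 3.6.** *There are absolute constants $C_2,\lambda_0>0$ with the following property. Let $3\le q\le p$ be integers, let $2\le\Lambda\le q$, and let $0<\lambda\le1/2$. Then there is a Hermitian matrix $A$ of order $p$ with unit diagonal, at most $q$ nonzeros per row, and spectrum in $[\lambda,\Lambda]$, such that for every $\omega\in(0,2)$ the matrix $H$ from (3.1) satisfies*

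$$\Phi(\tau)\le1-\|H\|_A^2\le C_2\Phi(\tau). \tag{3.7}$$

*If $\lambda\le\lambda_0$, then also*

$$\Phi(\tau)\le1-\rho(H)^2\le C_2\Phi(\tau). \tag{3.8}$$

*Proof.* The left inequalities follow from Theorem 2.1 and $\rho(H)\le\|H\|_A$. For the right ones it suffices to construct a matrix of order at most $p$, since appending an identity block cannot decrease $\|H\|_A$ or $\rho(H)$.

Take $A_0$ from Lemma 3.5 with

$$r=\tau/\Lambda=\min\big\{\sqrt{q/\Lambda},\ \log_2(2p/\Lambda)\big\}\ge1 .$$

Put $m=\max\{1,\lfloor\Lambda/3\rfloor\}$ and $\kappa=(m+1)/2$. Then

$$3m\le q,\qquad m\le\Lambda/2,\qquad\Lambda/6\le\kappa\le\Lambda/2 .$$

With $J$ the $m\times m$ matrix of ones, define

$$A_1=\kappa A_0\otimes\frac Jm+\frac12\,I\otimes\Big(I-\frac Jm\Big),\qquad A=(1-\lambda)A_1+\lambda I .$$

Both matrices have unit diagonal. Their order is at most $m\max\{3,2^r\}\le p$, and each row has at most $m\max\{3,r^2\}\le q$ nonzeros.

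The nullspace of $A_1$ is spanned by $v=v_0\otimes(1,\dots,1)^T/\sqrt m$, and its other eigenvalues lie in $[1/2,2\kappa]$. Thus $Av=\lambda v$, and the spectrum of $A$ on $v^\perp$ lies in $[1/2,\Lambda]$.

Let $N$ be the strictly lower triangular part of $J$. The strictly lower triangular part of $A$ is

$$L=(1-\lambda)\Big(\kappa L_0\otimes\frac Jm+\frac12\,I\otimes N\Big).$$

Since $\|N\|\le m-1$, we have $1+\|L\|\le\kappa(1+\|L_0\|)$. The term containing $N$ contributes a real number to $v^HLv$. Lemma 3.5(iii) therefore gives

$$t:=|\Im(v^HLv)|\ge\frac\kappa2|\Im(v_0^HL_0v_0)|\ge\max\Big\{\frac{\beta\tau}{12},\ \frac\beta2(1+\|L\|)\Big\}.$$

By (3.1), $\Re(v^HMv)=(c+\lambda)/2$ and $1/\omega=(c+1)/2$. Using also $\|L\|\ge t$, we obtain

$$|v^HMv|\ge\frac12\Big(\frac c2+t\Big)\ge\frac\beta4\Big(\frac1\omega+\|L\|\Big)\ge\frac{\beta^2}{48}\Big(\frac1\omega+\tau\Big). \tag{3.9}$$

Since $\Phi(\tau)=c\lambda/(1/\omega+\tau)^2$, Lemma 3.1(i) proves (3.7).

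For the spectral radius, write $A^{-1/2}=\lambda^{-1/2}vv^H+Q$ with $\|Q\|\le\sqrt2$. Then

$$A^{-1/2}MA^{-1/2}=\nu_0vv^H+F,\qquad\nu_0=\frac{v^HMv}{\lambda},\qquad\|F\|\le\frac{5\|M\|}{\sqrt\lambda}.$$

By (3.9), $|\nu_0|\ge\beta\|M\|/(4\lambda)$. Hence $\|F\|<|\nu_0|/2$ whenever $\lambda\le\lambda_0:=(\beta/50)^2$.

The matrix $\nu_0vv^H$ is normal. By the Bauer-Fike theorem, the eigenvalues of $\nu_0vv^H+\xi F$, $0\le\xi\le1$, stay in the two disjoint closed discs of radius $\|F\|$ about $0$ and $\nu_0$. By continuity, one eigenvalue stays in the second disc. So $A^{-1}M$ has an eigenvalue $\nu$ with $|\nu|\ge|\nu_0|/2$, and Lemma 3.1(ii) gives

$$1-\rho(H)^2\le\frac{4c\lambda}{|v^HMv|^2}.$$

With (3.9), this proves (3.8). The constant $C_2=4\cdot48^2/\beta^4$ serves for both statements. ∎

Compare these rates with the gap $\lambda/\Lambda$ guaranteed by the damped additive method. In the range of Theorem 3.6, the unrelaxed multiplicative method loses in the worst case a factor of order

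$$\tau^2/\Lambda=\min\{q,\ \Lambda\log_2^2(2p/\Lambda)\}.$$

The maximum of $\Phi(\tau)$ over $\omega$ is $\lambda/(1+2\tau)$, attained at $\omega=1/(1+\tau)$. Our matrix does not depend on $\omega$. A loss of order $\tau/\Lambda$ thus remains even when the relaxation is tuned to the individual matrix.

### 3.3. Non-Hermitian local solvers.

A particular feature of [4] is that the local solvers need not be Hermitian. For this larger class the logarithmic estimate fails, even if the additive operator is Hermitian. The bound of Theorem 2.1(i) is then attained, up to a constant, with only $q$ nonzero solvers.

**THEOREM 3.7.** *Let $2\le\Lambda\le q\le p$ with $p,q$ integers, let $0<\lambda\le1/2$, and let $0<\omega<2$. For $A=I\in\mathbb R^{2\times2}$ there are real matrices $\widetilde M_1,\dots,\widetilde M_p$ with symmetric sum which satisfy (1.3)–(1.5) and*

$$1-\|H\|_A^2\le1-\rho(H)^2\le625\,\Phi(\sqrt{q\Lambda}).$$

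*Proof.* We specify at most $q$ solvers and set the others to zero, so that (1.4) holds. With $Y$ as in Section 3.1 and $0\le\eta\le\pi/4$, put

$$T_\pm=\sin\eta\,(\sin\eta\,I\mp\cos\eta\,Y).$$

These matrices satisfy (1.3) with equality, and $T_++T_-=2\sin^2\eta\,I$. The matrix $I-\omega T_\pm$ is a rotation through an angle $\pm\phi$, multiplied by a number $\alpha\in(0,1]$. Here $\phi\in[0,\pi/2)$ depends continuously on $\eta$ and vanishes at $\eta=0$, and

$$\alpha^2=1-\omega(2-\omega)\sin^2\eta,\qquad\phi\ge\sin\phi\ge\frac{\omega\sin\eta}{\sqrt2}. \tag{3.10}$$

If $\omega\sqrt{q\Lambda}\le24$, use just $T_+$ and $T_-$, with $2\sin^2\eta=\lambda$. Their sum is $\lambda I$, and $H=\alpha^2I$. Hence

$$1-\rho(H)^2\le\omega(2-\omega)\lambda\le625\,\Phi(\sqrt{q\Lambda}).$$

Now let $\omega\sqrt{q\Lambda}>24$, which implies $q>12$. Put $k=\max\{1,\lfloor\Lambda/4\rfloor\}$ and $\ell=\lfloor q/4\rfloor$. Then

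$$2k\le\Lambda,\qquad2k+2\ell\le q,\qquad k\ell\omega^2\ge\omega^2q\Lambda/64>9 .$$

Define $\delta\in(0,\pi/6]$ by $2k\sin^2\delta=\lambda$. Since $\delta\le(\pi/3)\sin\delta$, we have $16\delta^2\le9\lambda/k\le\ell^2\omega^2$.

At $\eta=\pi/4$, (3.10) gives $\phi\ge\omega/2\ge2\delta/\ell$. We may therefore choose $\eta$ so that $\ell\phi=2\delta$. By (3.10) again,

$$2\ell\sin^2\eta\le\frac{16\delta^2}{\ell\omega^2}\le\frac{9\lambda}{k\ell\omega^2}\le\lambda. \tag{3.11}$$

Let $P_\pm$ be the orthogonal projection whose nullspace is spanned by $w_\pm=(\cos\delta,\pm\sin\delta)^T$. As local solvers take, in this order, $k$ copies of $P_-$, $\ell$ copies of $T_+$, $k$ copies of $P_+$, and $\ell$ copies of $T_-$. Their sum is

$$\mathrm{diag}(\lambda,2k-\lambda)+2\ell\sin^2\eta\,I,$$

and by (3.11) its spectrum lies in $[\lambda,\Lambda]$.

The first group of factors in (1.2) fixes $w_-$, and the second maps it to $\alpha^\ell w_+$. The third fixes this vector, and the fourth maps it to $\alpha^{2\ell}w_-$. Therefore

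$$1-\rho(H)^2\le1-\alpha^{4\ell}\le2\ell\,\omega(2-\omega)\sin^2\eta\le\frac{576\,\omega(2-\omega)\lambda}{\omega^2q\Lambda}\le625\,\Phi(\sqrt{q\Lambda}).\qquad∎$$

## 4. Conclusions.

For $2\le\Lambda\le q\le p$, $q\ge3$, and $\lambda\le1/2$, we have found the best quantitative form of the multiplicative convergence theorem of [4] in terms of $p,q,\lambda,\Lambda$, and $\omega$, up to absolute constants. The worst-case value of $1-\|H\|_A^2$ is of order $\Phi(\tau)$ for Hermitian local solvers and of order $\Phi(\sqrt{q\Lambda})$ for general ones.

A bound on the number of neighbors thus gives a rate independent of the number of subspaces. In an unfavorable ordering, however, the unrelaxed method can lose a full factor of order $q$ against the additive method. For Hermitian solvers and bounded $\Lambda$, this loss requires $p$ to be exponential in $\sqrt q$, so the extremal examples are necessarily large. For non-Hermitian solvers it occurs already at $p=q$. We have made no attempt to optimize the constants in Theorem 3.6.
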